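# Reverse Gerrymandering by the Mile: A Constant-Factor Approximation for a Fixed Number of Alternatives under Favorable Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dey's Reverse Gerrymandering Bribery problem, a briber pays voters to change districts so that her favorite alternative wins a district based plurality election. Districts have no connectivity or size constraints. For a fixed number of alternatives, the problem is easy when all moves cost the same and inapproximable when costs are arbitrary. We ask what happens when a move costs the distance between the two districts in an arbitrary metric.

Suppose that the briber breaks ties inside districts. For every fixed number $m$ of alternatives, we give a polynomial time $2^{O(m^2)}$-approximation, even when she prescribes the number of seats of every alternative. The same factor holds when ties are forbidden, provided every alternative initially has a voter in every district. The main tool is a theorem on metric matchings: one list of prices describes the optimum within a factor of 3 for all 1-Lipschitz penalties simultaneously. Under favorable tie-breaking, we also show that approximation is NP-hard within $1+1/e-\varepsilon$ for two alternatives, and within $n^{1-\varepsilon}$ for $n$ voters and unboundedly many alternatives.

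## 1 Introduction

Many collective decisions are taken in two stages. Each district chooses an alternative by plurality, and the alternative with the most districts prevails. The outcome therefore depends on where people vote, and an outside agent can change it without changing anybody's opinion.

Dey [5] modeled this attack as bribery. A partition into districts is given, and a briber pays for every voter she transfers. When districts need not be connected, the problem is called Reverse Gerrymandering Bribery. Dey proved that it is NP-complete for two alternatives. He also gave a polynomial time algorithm for any fixed number of alternatives when all transfers cost the same.

### 1.1 Motivation

These results concern opposite extremes. Uniform costs ignore geography. The hardness proof uses only costs $1$ and $\infty$, and its budget covers every combination of permitted transfers, so it rules out every approximation factor. However, it needs two districts that can each send a voter to a common third district cheaply, but cannot exchange voters at any price.

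Costs that come from travel do not behave like this. This leads to our question: *can a briber find a nearly cheapest attack when she pays for the distance that voters move?*

The difficulty is that voters are a scarce resource. A surplus voter of $z$ can be sent to a district conceded to $z$. She can also be offset by a voter of another alternative $x$, but only in a district that $x$ wins, and each voter of $x$ offsets only one voter of $z$. The usable supply of offsetting voters thus depends on the choice of winners.

### 1.2 Contribution

We answer the question up to the value of the constant when the briber breaks ties. Table 1 lists the results.

| Alternatives | Ties inside districts | Result |
|---|---|---|
| $2$ | broken by the briber | NP-hard within $1+1/e-\varepsilon$ (Theorem 1) |
| unbounded | broken by the briber | NP-hard within $n^{1-\varepsilon}$ (Theorem 2) |
| fixed $m$ | broken by the briber | $2^{O(m^2)}$-approximation (Theorem 6) |
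| fixed $m$, each with a voter in every district | forbidden | $2^{O(m^2)}$-approximation (Theorem 7) |

*Table 1: Results for metric costs. The algorithms also handle any prescribed distribution of seats.*

The algorithm rests on the fact that scarcity can be removed *before* the winners are chosen. Theorem 3 replaces the competition in a metric matching problem by individual prices, losing a factor of 3. Theorem 4 extends this to elections: for fixed $m$, one table of prices estimates the cost of every achievable assignment of winners to districts within a constant factor. Theorem 5 approximately minimizes this estimate.

### 1.3 Related Work

The closest work is Dey's [5], which builds on the reverse gerrymandering of Lev and Lewenberg [15]. Lewenberg et al. [16] and Eiben et al. [6] study geographic manipulation through the placement of ballot boxes. Stoica et al. [19] move voters to reduce margins of victory. Cardonha et al. [2] study empirically how relocations of at most 100 miles affect a US presidential election. We know of no earlier approximation guarantee for Dey's problem with metric costs.

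Conceding a district resembles opening a facility in $k$-median, for which a recent preprint obtains the optimal factor $1+2/e+\varepsilon$ [17]. Algorithms for $k$-median do not account for the limited supply of offsetting voters. The standard way to handle such capacities is a random tree embedding [8] followed by dynamic programming (see [1]). This loses a factor logarithmic in the number of districts, whereas our factor depends only on $m$.

Our last step, Theorem 5, is related to matroid median with penalties [20] and to priority $k$-median. For the latter, Kumar and Sabharwal [14] give a constant factor for two priorities and an unbounded integrality gap for four.

We borrow several tools: the Hungarian method [13], Shapley's exchange inequality for assignments [18], the round-or-cut method [3] as used in clustering [4], and the use of the Steinitz lemma to find small zero-sum subfamilies [7].

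## 2 Preliminaries and Problem Definitions

### 2.1 Voting Setting

There is a set $A$ of $m\ge2$ alternatives, a set $V$ of $n$ voters, and a set $[k]=\{1,\dots,k\}$ of districts. Let $V_x$ be the set of voters who vote for $x$, and let $V_S=\bigcup_{x\in S}V_x$. The districts carry an integer valued metric $d$ of diameter $\Delta$. We write $B(v,r)$ for the closed ball of radius $r$ around $v$.

Every voter has a home district. When a voter appears as an argument of $d$, or of a function on districts, she stands for her home. For a function $f$ and a set $J$, we write $f(J)=\sum_{j\in J}f(j)$. A function $f$ on districts is *$\lambda$-Lipschitz* if $|f(i)-f(i')|\le\lambda d(i,i')$ for all $i,i'$. We write $r_+=\max(r,0)$.

A *relocation* sends every voter to a district, possibly her own. Its cost is the total distance traveled. A *labeling* is a map $\sigma:[k]\to A$, and its *seat vector* is $(|\sigma^{-1}(x)|)_{x\in A}$. For $F\subseteq[k]$, the set of labels appearing in $F$ is $\sigma(F)$.

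A relocation *realizes* $\sigma$ if afterwards no alternative has more votes than $\sigma(i)$ in district $i$, for every $i$. This is favorable tie-breaking, and an empty district counts as a tie among all alternatives. A relocation *strictly realizes* $\sigma$ if $\sigma(i)$ is the unique plurality winner of every district $i$. Let $\operatorname{cost}(\sigma)$ be the least cost of realizing $\sigma$.

Dey credits a tied district to all of its co-winners, whereas we award exactly one seat per district. We claim no approximation ratio for his way of counting. His hardness proof carries over to favorable tie-breaking if each set district receives one more opposing voter.

### 2.2 Problem Definition

**Problem Definition 1 (Metric Reverse Gerrymandering).** Given an election as above and an alternative $c$, find a cheapest relocation that realizes a labeling in which $c$ has more seats than every other alternative.

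**Problem Definition 2 (Metric Seat Bribery).** Given an election and a seat vector $s$, find a cheapest relocation that realizes a labeling with seat vector $s$, or report that none exists.

There are at most $(k+1)^m$ seat vectors. For fixed $m$, an approximation algorithm for the second problem therefore gives the same factor for the first. The same holds for any efficiently testable goal that depends only on seats, such as a majority for a coalition or the defeat of the current winner.

## 3 Results: Algorithmic Hardness

We first rule out an approximation scheme. Feige [9] proved the following for every $\delta>0$. Given a set system on $N$ elements and an integer $\kappa$, it is NP-hard to distinguish whether some $\kappa$ sets cover all elements, or every $\kappa$ sets cover at most $(1-1/e+\delta)N$ elements.

**Theorem 1.** *For every $\varepsilon>0$, Metric Reverse Gerrymandering is NP-hard to approximate within $1+1/e-\varepsilon$, even with two alternatives and distances in $\{1,2\}$.*

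*Proof.* Take $\delta<\min(\varepsilon,1)/3$. By replicating all elements equally often, we may assume $\kappa\le\delta N$. The alternatives are $c$ and $y$, and the districts are as follows.

- Each set gives a district with one vote for $c$ and one for $y$.
- Each element gives a district with one vote for $c$ and two for $y$.
- With $k_0$ the number of districts so far, there are $k_0-2\kappa-1$ padding districts, each with $2N+1$ votes for $y$ only.

A set is at distance 1 from its elements, and all other distances are 2. The alternative $c$ wins exactly when it has at least $k_0-\kappa$ seats.

Suppose $\kappa$ sets cover all elements. Label these sets and the padding districts $y$, and label the rest $c$. Moving one $y$-voter from each element to a covering set realizes this labeling at cost $N$.

Now suppose the second case holds, and consider a successful relocation of cost at most $2N$. All padding districts remain with $y$, so at most $\kappa$ other districts are labeled $y$. Let $g(i)$ be the distance from $i$ to the nearest district labeled $y$, capped at 2.

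After the relocation, the sum of $g$ over the positions of the $y$-voters, minus the same sum for the $c$-voters, is at most zero. A move changes this difference by at most its cost. Initially the difference is the sum of $g$ over the element districts, which is at least
$$N+(1/e-\delta)N-2\kappa\ \ge\ (1+1/e-3\delta)N .$$
The relocation costs at least this much. ∎

Next we show that the number of alternatives has to be restricted.

**Problem Definition 3 (Numerical 3-Dimensional Matching).** We are given disjoint sets $X_1,X_2,X_3$ of size $t\ge 2$, a bound $b$, and positive integers $a_x\le b$ for their elements, with total $tb$. Decide whether the elements can be split into $t$ triples, each having one element from every $X_r$ and sum $b$.

This problem is strongly NP-complete [10].

**Theorem 2.** *For every $\varepsilon>0$, Metric Reverse Gerrymandering with an unbounded number of alternatives is NP-hard to approximate within $n^{1-\varepsilon}$.*

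*Proof.* Let $X=X_1\cup X_2\cup X_3$ and $A=X\cup\{c,z\}$, and let $N\ge2b$. For each $j\in[t]$, create a block of four districts:

- $D_j$ has $N$ votes for $c$, $N+b$ votes for $z$, and $a_x$ votes for each $x\in X$.
- $P_{j,r}$, for $r=1,2,3$, has $N$ votes for $z$ and $N$ votes for each $x\in X_r$.

Add $t-1$ safe districts for $z$ and $t-2$ safe districts for each $x\in X$. A safe district has $N$ votes for its alternative and no others. Distances are 1 inside a block and $N$ otherwise.

Suppose a solution exists, with $j$-th triple $(x_1,x_2,x_3)$. For each $r$, move $a_{x_r}$ voters of $x_r$ and equally many voters of $z$ from $D_j$ to $P_{j,r}$. Award $P_{j,r}$ to $x_r$ and $D_j$ to $c$. Then $c$ has $t$ seats, every other alternative has $t-1$, and the cost is $2tb$.

Conversely, suppose a successful relocation costs less than $N-b$. No voter enters or leaves a block, and no alternative overcomes a deficit of $N-b$ votes. Hence the safe districts keep their winners, $D_j$ goes to $c$ or $z$, and $P_{j,r}$ goes to a member of $X_r\cup\{z\}$.

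Since $c$ must beat $z$, it receives every $D_j$, and $z$ receives no district in a block. Each $x\in X$ receives at most one such district. The winners of the districts $P_{j,r}$ therefore form $t$ disjoint triples. In a block with triple $(x_1,x_2,x_3)$, comparing $z$ with the winner of each district gives
$$4N+b\le N+\sum_{r}(N+a_{x_r}).$$
So every triple has sum at least $b$, and hence exactly $b$.

The gap is at least $N/(4tb)$, while $n=O(t^2N)$. Taking $N$ to be a sufficiently large polynomial in $tb$ proves the claim. ∎

## 4 Results: Algorithms

### 4.1 Prices for Metric Matchings

Let $J$ be a set of *clients* and $U$ a disjoint set of *servers*, all located at districts. For a penalty function $g\ge0$ on districts, define
$$\operatorname{Match}(J,U,g)=\min_M\Big(\sum_{(j,u)\in M}d(j,u)+\sum_{j\in J\text{ unmatched}}g(j)\Big),$$
where $M$ ranges over matchings between $J$ and $U$. Summing over the pairs and unmatched clients of an optimal matching gives
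$$f(J)-f(U)\le\lambda\operatorname{Match}(J,U,g)\tag{1}$$
whenever $\lambda\ge1$, $f$ is $\lambda$-Lipschitz, and $0\le f\le g$.

**Theorem 3.** *Given $J$, $U$ and a positive integer $\Gamma$, one can compute in polynomial time integer prices $p_j\in[0,\Gamma]$ such that, for every 1-Lipschitz $g:[k]\to[0,\Gamma]$,*
$$\operatorname{Match}(J,U,g)\ \le\ \sum_{j\in J}\min\{p_j,g(j)\}\ \le\ 3\operatorname{Match}(J,U,g).$$

*Proof.* We run the Hungarian method from time $0$ to time $\Gamma$. It maintains a matching and potentials $f_t\geq 0$ on $J\cup U$, starting from the empty matching and $f_0=0$.

A pair $(j,u)$ is *tight* if $f_t(j)-f_t(u)=d(j,u)$. A vertex is *active* if an alternating path of tight pairs, possibly of length zero, leads to it from an unmatched client. If an unmatched server is active, we augment along such a path and set $p_j=t$ for the newly matched client $j$. Otherwise time advances, and all active potentials rise at unit speed. Clients that are never matched get price $\Gamma$.

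The usual invariants hold:

- $f_t(j)-f_t(u)\le d(j,u)$ for all pairs, with equality for matched pairs.
- Unmatched clients have potential $t$, and unmatched servers have potential $0$.
- While time advances, the active set consists of all unmatched clients and some matched pairs.

The active set only grows between augmentations, so there are polynomially many events.

*First inequality.* For $I\subseteq J$, let $\nu(I)$ be the least cost of matching $I$ into $U$. Let $j_1,j_2,\dots$ be the clients in the order in which they become matched, and let $I_r=\{j_1,\dots,j_r\}$.

After the $r$-th augmentation the matching costs $f_t(I_r)-f_t(U)$, which is also a lower bound on $\nu(I_r)$. So it is optimal for $I_r$. Telescoping along the augmenting path gives
$$\nu(I_r)-\nu(I_{r-1})=p_{j_r}.$$
In particular, the prices are integers.

For $I\subseteq I_{r-1}$ we have Shapley's inequality
$$\nu(I\cup\{j_r\})+\nu(I_{r-1})\le\nu(I)+\nu(I_r).$$
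To see it, superimpose optimal matchings for $I$ and $I_r$. The alternating path starting at $j_r$ ends at a server, because every client of $I$ is covered by both matchings. Exchanging the edges of this path gives matchings for $I\cup\{j_r\}$ and $I_{r-1}$.

By induction, $\nu(I)\le\sum_{j\in I}p_j$ for every set $I$ of eventually matched clients. Taking $I=\{j:p_j<g(j)\}$ proves the first inequality.

*Second inequality.* We read off each potential at its own stopping time. For $v\in J\cup U$, the function $t\mapsto2t-f_t(v)$ is continuous, strictly increasing, zero at $0$, and at least $t$. Hence there is a unique $\tau_v\le g(v)$ with
$$2\tau_v-f_{\tau_v}(v)=g(v).\tag{2}$$
Put $\psi(v)=f_{\tau_v}(v)$, so that $0\le\psi(v)\le g(v)$. Say that $v$ is *counted* at time $t$ if it is active and $t<\tau_v$. Then $\psi(v)$ is the total time during which $v$ is counted.

Consider a moment when time is advancing. If a server $u$ is counted, then so is its partner $j$, because
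$$2t-f_t(j)=2t-f_t(u)-d(j,u)<g(u)-d(j,u)\le g(j).$$
Also, a client $j$ with $t<\min\{p_j,g(j)\}$ is unmatched and counted, since $2t-f_t(j)=t$. Integrating over time gives
$$\sum_{j\in J}\min\{p_j,g(j)\}\le\psi(J)-\psi(U).\tag{3}$$

Next we bound $D=\psi(j)-\psi(u)$ for an arbitrary client $j$ and server $u$. If $\tau_j\le\tau_u$, then $D\le f_{\tau_j}(j)-f_{\tau_j}(u)\le d(j,u)$. Otherwise let $\delta=\tau_j-\tau_u>0$. Potentials rise at speed at most one, so $D\le d(j,u)+\delta$. By (2),
$$2\delta=D+g(j)-g(u)\le D+d(j,u).$$
Together these give $D\le3d(j,u)$.

Apply this bound to the pairs of a matching that is optimal for $g$. Use $\psi\le g$ on its unmatched clients and $\psi\ge0$ on its unmatched servers. We obtain $\psi(J)-\psi(U)\le3\operatorname{Match}(J,U,g)$, and (3) completes the proof. ∎

### 4.2 Prices for Elections

Fix $\Gamma=2(n+k)\Delta+1$. For $z\in A$, let $J_z=V_z$. (Theorem 7 will enlarge this set.) For every nonempty $S\subseteq A\setminus\{z\}$, let $p^{z,S}$ be the prices of Theorem 3 for clients $J_z$ and servers $V_S$. These prices do not depend on any labeling.

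Given a labeling $\sigma$, let $g_x(i)$ be the distance from $i$ to the nearest district labeled $x$, or $\Gamma$ if there is none. Put $g_R=\min_{x\in R}g_x$. All these functions are 1-Lipschitz. Define
$$\Phi(\sigma)=\sum_{z\in A}\ \sum_{\emptyset\ne S\subseteq A\setminus\{z\}}\ \sum_{j\in J_z}\min\{p_j^{z,S},\,g_{A\setminus S}(j)\}.$$

**Theorem 4.** *One can decide in polynomial time whether a labeling $\sigma$ is realizable. If it is, then $\Phi(\sigma)\le3m2^{m-1}\operatorname{cost}(\sigma)$, and one can compute in polynomial time a relocation that realizes $\sigma$ at cost at most $4\Phi(\sigma)$.*

*Proof.* *Bounding $\Phi$.* Take a cheapest realization and fix $z$ and $S$. In each district with a label $x\in S$, match the members of $J_z$ who end there to distinct $x$-voters who end there. The homes of a matched pair are at most as far apart as the two voters travel in total. Every other $j\in J_z$ ends in a district with a label outside $S$, so she travels at least $g_{A\setminus S}(j)$. Thus
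$$\operatorname{Match}(J_z,V_S,g_{A\setminus S})\le\operatorname{cost}(\sigma).$$
Applying Theorem 3 and summing over the fewer than $m2^{m-1}$ pairs $(z,S)$ gives the bound on $\Phi$.

*Plans.* A *plan for $z$* assigns one of the following options to each $j\in J_z$:

- *retreat*, at cost $g_z(j)$;
- an *escort* $u\in V_x$ with $x\ne z$, at cost $d(j,u)+g_x(u)$.

Within one plan, escorts must be distinct. A cheapest plan is found by solving an assignment problem. Let its cost be $\pi_z$.

A realization of $\sigma$ gives a plan in which each option costs at most $2\Delta$. Those who end in a district labeled $z$ retreat, and the others take distinct voters of their district's winner as escorts. So if $\sigma$ is realizable, then $\pi_z<\Gamma$ for all $z$.

*From plans to a relocation.* Conversely, suppose that $\pi_z<\Gamma$ for all $z$. Then the cheapest plans use a term $g_x$ only if $x$ has a seat. Move the voters as follows.

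1. A voter who retreats, or who is an escort in any plan, goes to the nearest district labeled with her own alternative.
2. Every other voter goes where her escort goes.

Consider a district labeled $x$ and an alternative $z\ne x$. Every $z$-voter who ends there has followed an escort, and these escorts are distinct $x$-voters who also end there. So $\sigma$ is realized.

The move of an escort costs at most any option that selects her. The move of any other voter costs at most her own option. Each option is charged at most twice, so the total cost is at most $2\sum_z\pi_z$.

*The cost of a plan.* By Theorem 3, it remains to prove
$$\pi_z\le2\sum_{\emptyset\ne S\subseteq A\setminus\{z\}}\operatorname{Match}(J_z,V_S,g_{A\setminus S}).\tag{4}$$
Duality for the assignment problem gives numbers $\alpha_j$ and $\beta_u\ge0$ with $\pi_z=\sum_j\alpha_j-\sum_u\beta_u$ and
$$\alpha_j\le g_z(j),\qquad \alpha_j\le d(j,u)+g_x(u)+\beta_u\quad(u\in V_x,\ x\ne z).$$
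Define
$$f(i)=\min\Big\{g_z(i),\ \min_{x\ne z,\ u\in V_x}\big(d(i,u)+g_x(u)+\beta_u\big)\Big\}.$$
This function is 1-Lipschitz, with $0\le f\le g_z$. It satisfies $\alpha_j\le f(j)$, and $\beta_u\ge(f(u)-g_x(u))_+$ for $u\in V_x$. Hence
$$\pi_z\le f(J_z)-\sum_{x\ne z}\sum_{u\in V_x}(f(u)-g_x(u))_+.\tag{5}$$

We now split $f$ according to which labels lie nearby. For $0\le t<f(i)$, the set $\{x:g_x(i)\le t\}$ contains $\sigma(i)$ and does not contain $z$. Let $f_S(i)$ be the length of the interval of those $t\in[0,f(i))$ for which this set equals $S$. Explicitly,
$$f_S=\Big(\min\{f,g_{A\setminus S}\}-\max_{x\in S}g_x\Big)_+ .$$
So $f_S$ is 2-Lipschitz and $0\le f_S\le g_{A\setminus S}$. Moreover,
$$f=\sum_Sf_S\qquad\text{and}\qquad(f-g_x)_+=\sum_{S\ni x}f_S,$$
with $S$ ranging over the nonempty subsets of $A\setminus\{z\}$. The right side of (5) therefore equals $\sum_S\big(f_S(J_z)-f_S(V_S)\big)$. Applying (1) to each term gives (4). ∎

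### 4.3 Choosing the Winners

Minimizing $\Phi$ is an instance of the following problem, in which nobody competes for escorts.

**Problem Definition 4 (Priced Labeling).** We are given the metric, a seat vector $s$, and a list of requests $(v,R,p)$ with $v\in[k]$, $R\subseteq A$ and an integer $p\ge0$. Find a labeling $\sigma$ with seat vector $s$ that minimizes the sum over all requests of $\min\{p,d(v,\sigma^{-1}(R))\}$. Here $d(v,\emptyset)=\infty$.

A labeling *hits* a pair $(F,R)$ if $\sigma(F)\cap R\ne\emptyset$, and otherwise *misses* it. A family of nonempty sets is *laminar* if any two members are nested or disjoint. Our laminar families always contain $[k]$ and all singletons.

For a laminar family $\mathcal F$, any objective of the form
$$\sum_{F\in\mathcal F}\gamma(F,\sigma(F))\tag{6}$$
can be minimized over the labelings with seat vector $s$ using $k^{O(m)}$ arithmetic operations. For each $F$ and each vector of label counts in $F$, we store the best total over the members of $\mathcal F$ contained in $F$. The counts determine $\sigma(F)$, and the tables of the children of $F$ are combined one at a time.

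We need three lemmas to replace balls by members of a laminar family. Put
$$G=4^m(2m4^m+1)^m .$$

**Lemma 1.** *Let $\mathcal F$ be laminar, and let $\sigma,\sigma'$ have the same seat vector. Then $[k]$ can be partitioned into groups of size at most $G$ such that:*

1. *$\sigma$ and $\sigma'$ have the same label counts in each group;*
2. *each $F\in\mathcal F$ has a group $X_F$ with $\sigma(F\cap X_F)=\sigma(F)$ and $\sigma'(F\cap X_F)=\sigma'(F)$.*

*Proof.* For $Y\subseteq[k]$, let $T(Y)$ be the disjoint union of $\sigma(Y)$ and $\sigma'(Y)$, so $|T(Y)|\le2m$. Working upwards, we give each $F\in\mathcal F$ a *core*, which is a subset of $F$ with the same value of $T$.

A singleton is its own core. For any other $F$, choose an inclusion-minimal collection of children whose $T$-sets cover $T(F)$, and take the union of their cores.

If $h$ children are chosen, each contributes an element that the other chosen children lack. Each of them therefore has a $T$-set of size at most $|T(F)|-h+1$. Since $h\le2^{h-1}$, induction shows that the core of $F$ has size at most $2^{|T(F)|}\le4^m$.

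For members $F'\subseteq F$, the core of $F$ meets $F'$ either in the core of $F'$ or not at all. So the maximal cores partition $[k]$, and this partition satisfies property 2.

Associate with each maximal core the difference between its label counts under $\sigma$ and under $\sigma'$. These vectors lie in $\mathbb Z^m$, have maximum norm at most $4^m$, and sum to zero. Split them into minimal nonempty zero-sum subfamilies.

The Steinitz lemma [11] states that vectors of norm at most $b$ in $\mathbb R^m$ with sum zero can be ordered so that every partial sum has norm at most $mb$. In a minimal zero-sum family, the nonempty partial sums are distinct. Each subfamily thus has at most $(2m4^m+1)^m$ members. Merging the cores within each subfamily gives the groups. ∎

For a distribution over labelings, the *marginals* are $\xi_{i,a}=\Pr[\sigma(i)=a]$. We write $\xi(F,R)=\sum_{i\in F,\,a\in R}\xi_{i,a}$.

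**Lemma 2.** *Let $\mathcal F$ be laminar, and consider a distribution over labelings with seat vector $s$ and marginals $\xi$. There is a distribution over such labelings, with the same marginals, that satisfies the following for all $F\in\mathcal F$:*

1. *every pair $(F,R)$ is hit with at least its original probability;*
2. *$(F,\{a\})$ is hit with probability one whenever $\xi(F,\{a\})>G$.*

*Proof.* The distributions with marginals $\xi$ and property 1 form a nonempty compact set. Choose one that maximizes the expected number of hit pairs $(F,R)$ with $F\in\mathcal F$ and $R\subseteq A$.

Suppose that $\xi(F,\{a\})>G$ and that some $\sigma$ in the support misses $(F,\{a\})$. Some $\sigma'$ in the support uses the label $a$ more than $G$ times in $F$. Apply Lemma 1 to $\sigma$ and $\sigma'$. Since $|X_F|\le G$, some group $X\ne X_F$ contains a district of $F$ that $\sigma'$ labels $a$.

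Exchange the labels of $\sigma$ and $\sigma'$ on $X$. Both new labelings have seat vector $s$. For every $F'\in\mathcal F$, one of them agrees with $\sigma$ on $X_{F'}$ and the other agrees with $\sigma'$ there. So every pair $(F',R)$ is hit by at least as many of the two labelings as before.

The pair $(F,\{a\})$ was hit by one of them. It is now hit by both, in $X$ and in $X_F$ respectively. Shifting a small equal probability from each old labeling to a new one preserves the marginals and property 1, and contradicts maximality. ∎

**Lemma 3.** *Let $\mu_a$, for $a\in A$, be nonnegative rational weight functions on $[k]$. Let $K$ be a positive integer and $\theta=12m(K+1)+7$. One can compute in polynomial time a laminar family $\mathcal F$ with the following property. Whenever $r\ge0$ is an integer and $\mu_a(B(v,r))\ge1$, some $F\in\mathcal F$ with $F\subseteq B(v,2\theta^3r)$ satisfies*
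$$F\supseteq B(v,r)\qquad\text{or}\qquad\mu_a(F)>K.$$

*Proof.* We consider the scales $t=1,\theta,\theta^2,\dots$, up to the first that is at least $\theta^2\Delta$. At scale $t$, each label $a$ has two kinds of *centers*.

- Its *light* centers are all $v$ with $\mu_a(B(v,t))\ge1$ and $\mu_a(B(v,\theta t))\le K$.
- Its *heavy* centers form a maximal subset of $\{v:\mu_a(B(v,t))>K\}$ with pairwise distances greater than $\theta t$.

Start with the partition into singletons. At scale $t$, for every center $v$ of every label, merge all parts that meet $B(v,t)$. Let $\mathcal F$ consist of $[k]$, the singletons, and the parts present at the end of each scale. This family is laminar.

We claim that the parts have diameter at most $\theta t$ after scale $t$. By induction, they have diameter at most $t$ before it. Join two centers of scale $t$ when their distance is at most $3t$. Every newly formed part lies within distance $2t$ of a single connected component of this graph.

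Let $N=m(K+1)$, and suppose that a component contains two centers at distance at least $6Nt$. Along a path between them we can select centers $v_0,\dots,v_N$ with
$$6ht\le d(v_0,v_h)<(6h+3)t\qquad(0\le h\le N).$$
Their balls of radius $t$ are disjoint, and their pairwise distances are less than $(\theta-1)t$. So all these balls lie in $B(v_h,\theta t)$ for every $h$.

For each label, at most $K$ of the selected centers are therefore light, and at most one is heavy. This allows only $N$ centers, a contradiction. Hence new parts have diameter at most $(6N+4)t\le\theta t$, which proves the claim.

Now suppose $\mu_a(B(v,r))\ge1$. If $r=0$, take $F=\{v\}$. Otherwise choose the scale $t$ with $r\le t<\theta r$. If $v$ is light for $a$ at this scale, its part contains $B(v,r)$ and lies in $B(v,\theta t)$.

If $v$ is not light, then $\mu_a(B(v,\theta t))>K$. At scale $\theta t$ there is then a heavy center for $a$ within distance $\theta^2t$ of $v$. Its part has $\mu_a$-weight greater than $K$ and lies in $B(v,2\theta^2t)\subseteq B(v,2\theta^3r)$. ∎

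**Theorem 5.** *For every fixed $m$, Priced Labeling has a polynomial time $2^{O(m^2)}$-approximation.*

*Proof.* Let $K=2mG$, let $\theta$ be as in Lemma 3, and let $C=2\theta^3=2^{O(m^2)}$.

*Demands.* For a request $(v,R,p)$, let $0=r_0<\dots<r_h$ be the distinct distances from $v$, and let $r_{h+1}=\infty$. For each $0\le l\le h$, create a *demand* $e$ with ball $B_e=B(v,r_l)$ and label set $R_e=R$. Its weight $w_e$ is the length of $[r_l,r_{l+1})\cap[0,p)$. The objective value of a labeling is exactly the total weight of the demands for which it misses $(B_e,R_e)$.

Let $B_e^+=B(v,Cr_l)$. We claim that
$$\text{objective value of }\sigma\ \le\ C\sum_{e:\ \sigma\text{ misses }(B_e^+,R_e)}w_e.\tag{7}$$
Indeed, put $D=d(v,\sigma^{-1}(R))$. Every $t<\min\{p,D/C\}$ lies in the interval of a demand whose enlarged ball is missed, and $\min\{p,D\}\le C\min\{p,D/C\}$.

*A relaxation.* We use variables $\xi_{i,a}$ and $q_e$. For a laminar family $\mathcal F$, let $B_e^{\mathcal F}$ be its smallest member containing $B_e$. Let $Q_{\mathcal F}$ be the convex hull of the 0/1 vectors $(\xi,q)$ such that:

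- $\xi$ encodes a labeling with seat vector $s$;
- $q_e=1$ whenever that labeling misses $(B_e^{\mathcal F},R_e)$.

Minimizing a linear function over $Q_{\mathcal F}$ has the form (6). A variable $q_e$ with a negative coefficient is always set to 1, the other $q_e$ are set to 1 only when forced, and singletons account for $\xi$. By the equivalence of optimization and separation for rational polytopes [12], we can separate over $Q_{\mathcal F}$ in polynomial time.

For a bound $\beta$, let $P_\beta$ consist of the points that lie in $Q_{\mathcal F}$ for every laminar $\mathcal F$ and satisfy
$$0\le\xi,q\le1,\qquad q_e+\xi(B_e,R_e)\ge1\ \text{ for all }e,\qquad\sum_ew_eq_e\le\beta.\tag{8}$$
If $\beta$ is at least the optimum, then $P_\beta$ is nonempty. It contains an optimal labeling, with $q_e$ indicating whether $(B_e,R_e)$ is missed.

Given a point $(\xi,q)$, we first test (8). We then build $\mathcal F$ by Lemma 3 with $\mu_a(i)=2m\,\xi_{i,a}$, and test membership in this one polytope $Q_{\mathcal F}$. A failed test gives an inequality separating the point from $P_\beta$. If both tests succeed, we *accept* the point.

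Each $Q_{\mathcal F}$ is a 0/1 polytope, so $P_\beta$ is defined by inequalities of polynomial encoding length. The ellipsoid method [12] therefore either reaches an accepted point or certifies that $P_\beta$ is empty, in polynomial time.

*Rounding an accepted point.* Call a demand $e$ *likely* if $q_e\le1/2$. For such a demand, (8) gives a label $a\in R_e$ with $\mu_a(B_e)\ge1$. Lemma 3 supplies a member $F_e\subseteq B_e^+$ of $\mathcal F$ such that
$$F_e\supseteq B_e^{\mathcal F}\qquad\text{or}\qquad\xi(F_e,\{a\})>G.$$

Membership in $Q_{\mathcal F}$ gives a distribution over labelings with seat vector $s$ and marginals $\xi$ that misses each $(B_e^{\mathcal F},R_e)$ with probability at most $q_e$. Apply Lemma 2 to it. The resulting distribution misses $(F_e,R_e)$ with probability at most $q_e$ in the first case, and never in the second. So some labeling $\sigma$ with seat vector $s$ satisfies
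$$\sum_{e\text{ likely},\ \sigma\text{ misses }(F_e,R_e)}w_e\ \le\ \sum_{e\text{ likely}}w_eq_e.$$
The left side has the form (6), so we can find such a labeling.

Every other demand has $w_e\le2w_eq_e$. The sum in (7) is therefore at most $2\beta$, and $\sigma$ has objective value at most $2C\beta$.

Finally, try $\beta=0,1,2,4,\dots$ until a point is accepted. The optimum is an integer, so this happens with $\beta$ at most twice the optimum. The approximation factor is $4C$. ∎

### 4.4 The Approximation Algorithms

**Theorem 6.** *For every fixed number $m$ of alternatives, with ties broken by the briber, Metric Seat Bribery and Metric Reverse Gerrymandering have deterministic polynomial time $2^{O(m^2)}$-approximation algorithms.*

*Proof.* It suffices to treat a given seat vector $s$. If one labeling with this seat vector is realizable, then all are, since the final populations of the districts can be permuted.

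Compute the prices, and use Theorem 5 to find a labeling $\sigma$ with seat vector $s$ that minimizes $\Phi$ within a factor of $4C$. All prices are at most $\Gamma$, so it does not matter whether the distance to an absent label is read as $\Gamma$ or as $\infty$.

If $\sigma$ is not realizable, report that there is no solution. Otherwise output the relocation given by Theorem 4. For an optimal labeling $\sigma^*$, its cost is at most
$$4\Phi(\sigma)\le16C\,\Phi(\sigma^*)\le24\,C\,m\,2^{m}\operatorname{cost}(\sigma^*).\qquad∎$$

A briber who cannot rely on tie-breaking may insist that no district ends in a tie. Her attack then succeeds under every tie rule, including Dey's.

**Theorem 7.** *Fix $m$, and suppose that every alternative initially has a voter in every district. Then Theorem 6 also holds when both problems require strict realization.*

*Proof.* For every $z$, add to $J_z$ one dummy client $\delta_{z,i}$ at each district $i$. Dummies are never servers or escorts. We verify Theorem 4 for strict realization, and the proof of Theorem 6 then applies unchanged.

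In a strict realization, let the dummies stay at home. A district labeled $x\ne z$ then contains at least as many $x$-voters as members of $J_z$. The bound on $\Phi$ and the inequality $\pi_z<\Gamma$ follow as before, since $|J_z|\le n+k$. The proof of (4) is also unchanged.

It remains to turn plans into a strict realization. For each district $i$, fix a resident voter $u_i$ of $\sigma(i)$. For every $z\ne\sigma(i)$, we modify the plan for $z$ so that $\delta_{z,i}$ has escort $u_i$, an option of cost zero. If another client $j$ held this option, she receives the dummy's former option.

Such a client previously paid $d(j,i)$. She now pays at most $d(j,i)$ plus the dummy's former cost, so the plan becomes no more expensive. The voters $u_i$ are distinct, so later modifications do not undo earlier ones.

Now move the real voters as in Theorem 4. Each $u_i$ is an escort and therefore stays in district $i$. For $z\ne\sigma(i)$, the real $z$-voters who end in $i$ have distinct escorts there, all different from $u_i$. Thus $\sigma(i)$ is the unique winner of district $i$. ∎

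## 5 Conclusion

Under favorable tie-breaking and with a fixed number of alternatives, the triangle inequality turns Reverse Gerrymandering Bribery from an inapproximable problem into one with a constant-factor approximation. Unless P = NP, there is no approximation scheme, and the restriction on the number of alternatives cannot be dropped.

Our constant is large, and we do not know whether it must grow with $m$. The step that replaces matching by prices loses only a factor of 3, so a large improvement would have to come from the later steps. We also leave open Dey's convention of crediting ties to all co-winners, districts with unequal numbers of seats, and bounds on district populations.
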